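# A Sharp Curvature Threshold for Robust Empirical Risk Minimization with Tolerance

Claude

*Autonomous unpublished manuscript*

## Abstract

Bhattacharjee, Hopkins, Kumar, Yu and Chaudhuri (2023) showed that robust empirical risk minimization (RERM) tolerantly learns regular classes of VC dimension $v$ over $\mathbb R^d$ from roughly $vd\log(D/\gamma)/\epsilon^2$ samples. Here $D$ bounds the diameter of the robustness regions and $\gamma$ is the tolerance. We determine how far this bound can be improved when decision boundaries have radius of curvature at least $\alpha$, and find a sharp threshold at $D^2=2\alpha\gamma$. If $D^2\ge(2+\eta)\alpha\gamma$ for a fixed $\eta>0$, proper learning requires order $v\big(d\log\frac{D^2}{\alpha\gamma}+\log\frac D\gamma\big)/\epsilon^2$ samples. If $D^2\le2\alpha\gamma$, the requirement drops to order $vd\frac D\alpha/\epsilon^2$ for large $v$ and $d$. RERM attains both rates. Without tolerance, we show that no bound on curvature ensures proper learnability, even for Euclidean balls.

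## 1 Introduction

A robust classifier must label correctly every point of a region $U_x$ around its input $x$. The most direct way to train one is *robust empirical risk minimization* (RERM), which returns a hypothesis with the fewest robust mistakes on the sample. RERM can fail on classes of finite VC dimension, as can every other *proper* learner, meaning one whose output lies in the class (Montasser et al., 2019).

Bhattacharjee et al. (2023) recover a guarantee for RERM under two conditions. The first is *tolerance* (Ashtiani et al., 2023): the learner competes with the best loss over regions enlarged by $\gamma$. The second is *$\alpha$-regularity*: every point lies in a ball of radius $\alpha$ on which the classifier is constant. For a class of VC dimension $v$ over $\mathbb R^d$ and regions of diameter $D$, their sample complexity is
$$O\left(\frac{vd\log\frac{dD}{\epsilon\gamma\delta}}{\epsilon^2}\right).$$
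Their proof takes $\alpha\ge\gamma$ and gains nothing from larger $\alpha$. Meanwhile, improper learners are now known to need only $O((v+\log\frac1\delta)/\epsilon^2)$ samples (Hanneke and Shaeiri, 2026). This leaves a natural question: *how much of the overhead is necessary for proper learning, and how flat must decision boundaries be before it shrinks?*

Let $m^*$ be the optimal proper tolerant sample complexity, in the worst case over $\alpha$-regular classes of VC dimension at most $v$ and regions of diameter at most $D$. Our main result shows that $m^*$ changes abruptly at $D^2=2\alpha\gamma$.

**Theorem 1 (The Curvature Threshold).** *Let $d,v\ge2$, $\alpha>0$, $D\ge10\gamma>0$ and $0<\epsilon,\delta<1/64$.*

*(a) **Above the threshold.** For every $\eta>0$ there is a constant $C_\eta$ such that, if $D^2\ge(2+\eta)\alpha\gamma$ and $v\ge C_\eta$, then*
$$m^*=\Theta_\eta\left(\frac{v\left(d\log\frac{D^2}{\alpha\gamma}+\log\frac D\gamma\right)+\log\frac1\delta}{\epsilon^2}\right).$$

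*(b) **At or below the threshold.** If $D^2\le2\alpha\gamma$, then*
$$\Omega\left(\frac{v\log\frac D\gamma+\log\frac1\delta}{\epsilon^2}\right)\le m^*\le O\left(\frac{v\left(\frac{dD}\alpha+\log\frac{dD}\gamma\right)+\log\frac1\delta}{\epsilon^2}\right).$$
*If also $v\ge C\log\frac\alpha D$ and $d\ge C\frac\alpha D\log^2\frac\alpha D$, for an absolute constant $C$, then*
$$m^*=\Theta\left(\frac{vd\,\frac D\alpha+\log\frac1\delta}{\epsilon^2}\right).$$

*The upper bounds are attained by RERM over the $\gamma$-enlarged regions. In each lower bound, the regions are the translates of a single set.*

Thus, in high dimension, raising $\alpha$ by one percent can divide the sample complexity by a factor of order $D/\gamma$. The constant 2 has a geometric explanation. Two $\alpha$-regular boundaries that are tangent at a point can be about $R^2/\alpha$ apart at distance $R$ from it. A set of diameter $D$ can have circumradius nearly $R=D/\sqrt2$. The threshold is where this separation equals $\gamma$.

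For each fixed $\alpha$, part (a) shows that the factor $vd\log(D/\gamma)$ of Bhattacharjee et al. is optimal as $\gamma\to0$. Letting $\alpha\to0$ instead shows that their bound cannot hold uniformly over all regular classes.

Bhattacharjee et al. also ask whether tolerance can be dropped when the class and the regions are *jointly* well behaved. For regular classes paired with Euclidean balls, it cannot, however small the balls are relative to $\alpha$.

**Theorem 2 (Failure of Proper Learning for Euclidean Balls).** *For all $\alpha,r>0$ and $d\ge2$, there is an $\alpha$-regular class over $\mathbb R^d$ of VC dimension at most 4 that no proper learner robustly PAC-learns with respect to $U_x=B(x,r)$.*

On the positive side, linear classifiers are $\alpha$-regular for every $\alpha$. Theorem 1(b) therefore removes a factor of $d$ from the bound of Bhattacharjee et al. for this class.

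**Corollary 3.** *RERM tolerantly learns any class of linear classifiers over $\mathbb R^d$, for arbitrary regions of diameter at most $D$, where $D\ge10\gamma$, from $O\big((d\log\frac{dD}\gamma+\log\frac1\delta)/\epsilon^2\big)$ samples.*

Two questions remain. We do not determine the dependence on $\eta$ as $\eta\to0$. Below the threshold, our bounds need not match when $v$ or $d$ is small compared with $\alpha/D$.

## 2 Related Work

Cullina et al. (2018) showed that the robust loss class can have much larger VC dimension than the hypothesis class. Montasser et al. (2019) ruled out proper learning by giving each hypothesis its own adversarial points in a collection of distant regions. Ashtiani et al. (2025) extended this impossibility to the tolerant setting, for classes that are not regular. Our lower bounds use the same layout of distant regions. Far above the threshold we combine it with disjoint smooth bumps, as in classical entropy bounds (Dudley, 1974). Near and below the threshold the bumps overlap, and new constructions are needed. To control the overlaps we use a sparse random graph. Such graphs also provide examples in the study of VC density (Aschenbrenner et al., 2016).

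The upper bound of Bhattacharjee et al. (2023) replaces each region by a finite net, which costs a logarithmic factor in VC dimension (see also Attias et al., 2019). Raman et al. (2023) observed that any uniformly convergent loss lying between the two robust losses suffices, so that RERM needs no random choice of radius. We use their observation, with a loss computed from a few adaptive rounds of label queries.

Ashtiani et al. (2020) earlier connected query-bounded adversaries with robust sample complexity. Counting patterns one round at a time is familiar from neural networks (Bartlett et al., 1998). Fawzi et al. (2016) relate curvature to robustness, and estimating boundary normals from labels is standard in decision-based attacks (Chen et al., 2020; Rahmati et al., 2020).

Finally, Montasser (2026) and Hanneke and Shaeiri (2026) give improper robust learners with sample complexity linear in $v$. The overheads in Theorem 1 are therefore entirely a cost of properness.

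## 3 Preliminaries

Classifiers are maps $h:\mathbb R^d\to\{\pm1\}$, and we identify a classifier with its positive set. Norms are Euclidean, and $B(x,r)$ is a closed ball. Given robustness regions $U=\{U_x\}$, let $U_x^\gamma$ be the set of points at distance at most $\gamma$ from $U_x$. As usual, we suppress questions of measurability.

**Definition 4.** The **robust loss** $\ell_U(h,(x,y))$ is 1 if $h(z)\ne y$ for some $z\in U_x$, and 0 otherwise. Its averages over a distribution $\mathcal D$ and a sample $S$ are $\ell_U(h,\mathcal D)$ and $\ell_U(h,S)$.

**Definition 5.** The **proper tolerant sample complexity** of $(\mathcal H,U)$ is the least $n$ for which some learner, given $n$ samples from any $\mathcal D$, returns $\hat h\in\mathcal H$ that with probability at least $1-\delta$ satisfies
$$\ell_U(\hat h,\mathcal D)\le\inf_{h\in\mathcal H}\ell_{U^\gamma}(h,\mathcal D)+\epsilon.$$
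The learner knows $\mathcal H$, $U$ and all parameters. **Robust PAC-learning** is the same task with $U$ in place of $U^\gamma$.

**Definition 6.** A classifier is **$\alpha$-regular** if every point lies in a closed ball of radius $\alpha$ on which the classifier is constant. A class is $\alpha$-regular if all its members are.

We write $t=D^2/(\alpha\gamma)$, so the threshold is $t=2$. We use four standard facts. The first two can be found in Anthony and Bartlett (1999, Chapters 3–5).

- **Sauer's lemma.** A class of VC dimension at most $v$ has at most $\sum_{i\le v}\binom ni\le(en/v)^v$ patterns on $n\ge v$ points.
- **VC bounds.** For a binary class of VC dimension $k\ge1$, $O((k+\log\frac1\delta)/\epsilon^2)$ samples give uniform convergence to accuracy $\epsilon$ with probability $1-\delta$. For $\epsilon,\delta<1/64$, agnostic learning requires $\Omega((k+\log\frac1\delta)/\epsilon^2)$ samples.
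- **Jung's theorem.** A set of diameter at most $D$ lies in a ball of radius $D/\sqrt2$.
- **Volume bounds.** Every subset of a ball of radius $R$ in $\mathbb R^d$ has an $r$-net of size at most $(1+2R/r)^d$. The ball contains at least $(R/r)^d$ points at pairwise distance at least $r$.

## 4 Lower Bounds for Regular Hypothesis Classes

### 4.1 Tolerant shattering

**Definition 7.** The pair $(\mathcal H,U)$ **$\gamma$-shatters** $x_1,\dots,x_m$ if for every $T\subseteq[m]$ some $h\in\mathcal H$ has $\ell_U(h,(x_j,-1))=1$ for $j\in T$ and $\ell_{U^\gamma}(h,(x_j,-1))=0$ for $j\notin T$.

**Lemma 8.** *If $(\mathcal H,U)$ $\gamma$-shatters $m\ge2$ points, then some subclass of $\mathcal H$ has proper tolerant sample complexity $\Omega((m+\log\frac1\delta)/\epsilon^2)$.*

*Proof.* Let $k=\lfloor m/2\rfloor$, and name $2k$ of the points $x_{j,s}$ for $j\in[k]$ and $s\in\{0,1\}$. For each $\sigma\in\{0,1\}^k$, keep one hypothesis $h_\sigma$ whose losses $\ell_U$ and $\ell_{U^\gamma}$ at $(x_{j,s},-1)$ both equal $\mathbf 1[\sigma_j\ne s]$. Under the map $(j,s)\mapsto(x_{j,s},-1)$, a proper tolerant learner for $\{h_\sigma\}$ is an ordinary agnostic learner for the class of all binary functions on $[k]$. That class has VC dimension $k$. ∎

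All our constructions share one layout. We fix a set $Z\ni0$ of diameter at most $D$ and let $U_x=x+Z$. We also fix a collection of $\alpha$-regular sets which, together with $Z^\gamma$, lie in some ball $B(0,\rho_0)$. We choose points, called **sites**, at pairwise distance greater than $2\rho_0+4\alpha$. A hypothesis *places* one set from the collection at each site, by translation, and is positive on the union.

Such a hypothesis is $\alpha$-regular. This is clear at positive points, and at points $x$ for which $B(x,\alpha)$ is entirely negative. Any other point is within $\alpha$ of a placed set $P$ and lies in an $\alpha$-ball that misses $P$. This ball stays within $3\alpha$ of $P$, so it misses the other placed sets too.

We may also take $s$ copies of a class on separate groups of sites and choose a hypothesis independently in each. This **product** has at most $s$ times the VC dimension and $\gamma$-shatters $s$ times as many sites.

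### 4.2 Euclidean balls

Our first construction works for every $\alpha$.

**Lemma 9.** *Let $Z=B(0,D/2)$, and let $b\ge2$ be an integer with $\gamma\le2D/4^b$. Then some $\alpha$-regular class of VC dimension at most 2 $\gamma$-shatters $b$ sites.*

*Proof.* Put $r=D/2$ and $N=2^b$. Let $u_0,\dots,u_{N-1}$ be equally spaced unit vectors in a plane, in cyclic order. At site $l\in[b]$, the hypothesis $h_i$ places $B(\rho_iu_i,\alpha)$, where $\rho_i=\alpha+r$ if bit $l$ of $i$ is 1, and $\rho_i=\alpha+r+2\gamma$ otherwise. The first ball touches $Z$ and the second misses $Z^\gamma$, so the sites are $\gamma$-shattered.

We claim that $\{i:h_i(x)=1\}$ is a cyclic interval for every $x$. At most one site is relevant to $x$, and we take it as the origin. Let $x'$ be the projection of $x$ to the plane, and let $\theta_i\in[0,\pi]$ be the angle between $x'$ and $u_i$. Suppose $h_i(x)=1$ and $\theta_j=\theta_i-2\pi/N$. Then $\|x'\|\ge\langle x,u_i\rangle\ge r$, and
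$$\cos\theta_j-\cos\theta_i\ge2\sin^2(\pi/N)\ge8/N^2.$$
Hence
$$\|x-\rho_iu_j\|^2=\|x-\rho_iu_i\|^2-2\rho_i\|x'\|(\cos\theta_j-\cos\theta_i)\le\alpha^2-\frac{16\alpha r}{N^2}.$$
So $\|x-\rho_iu_j\|\le\alpha-8r/N^2\le\alpha-2\gamma$. Since $|\rho_i-\rho_j|\le2\gamma$, we get $h_j(x)=1$. Going round the circle in either direction from $x'$, the indices with $h_i(x)=1$ therefore come first, which proves the claim.

Three cyclic intervals produce at most six patterns, so no three points are shattered. ∎

Take $b=\lfloor\frac12\log_2(2D/\gamma)\rfloor\ge2$ and a product of $\lfloor v/2\rfloor$ copies. This gives a class of VC dimension at most $v$ that $\gamma$-shatters
$$\Omega\big(v\log(D/\gamma)\big)\tag{1}$$
sites.

**Proof of Theorem 2.** Let $D=2r$. For each even $b$, take the class of Lemma 9 with $\gamma=2D/4^b$, and pass to the subclass in Lemma 8. Call this subclass level $b$. Give different levels separate sites, and let each hypothesis place $B(0,\alpha)$ at every site of every other level. Let $\mathcal H$ be the union of the levels.

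Order $\mathcal H$ by level and then by index. At a point near a site of level $b$, all hypotheses outside that level agree, and the label changes at most twice within the level. So the label of any point changes at most four times along the order. Five points then have at most $21<2^5$ patterns, and the VC dimension is at most 4.

On the negatively labelled sites of level $b$, hypotheses from other levels always have loss 1. A proper learner loses nothing by replacing such an output with one from level $b$. The reduction in Lemma 8 then shows that it needs $\Omega(b)$ samples for $\epsilon=\delta=1/100$. Since $b$ is arbitrary, no finite number suffices. ∎

### 4.3 Gadgets

To obtain dependence on $d$, we look for exponentially many ways of deforming one classifier until it reaches $Z$.

**Definition 10.** A **gadget** of size $N$ and overlap $\mu$ consists of a set $Z$ of diameter at most $D$ and bounded $\alpha$-regular sets $Q,P_1,\dots,P_N$ such that:

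1. $Q$ misses $Z^\gamma$;
2. each $P_i$ contains $Q$ and meets $Z$;
3. each point lies in at most $\mu$ of the sets $P_i\setminus Q$.

After translating a gadget, we may assume that $0\in Z$.

**Lemma 11.** *Suppose there is a gadget of size $N$ and overlap $\mu$, and let $n=\lceil\log_2\mu\rceil$. Assume that either $\mu=1$, or $v\ge13n$ and $\log_2N\ge24n^2$. Then some $\alpha$-regular class of VC dimension at most $v$ $\gamma$-shatters $\Omega(v\log N)$ sites.*

*Proof for $\mu=1$.* Let $b=\lfloor\log_2N\rfloor$, and index $2^b$ of the sets by strings $a\in\{0,1\}^b$. At site $l\in[b]$, let $h_a$ place $P_a$ if $a_l=1$ and $Q$ otherwise. The sites are $\gamma$-shattered. The $h_a$ differ on pairwise disjoint sets from the classifier that places $Q$ everywhere, so their VC dimension is at most 1. Take a product of $v$ copies. ∎

For $\mu>1$, this argument would lose a factor of $\log\mu$. Appendix A avoids the loss by keeping only part of the product, namely the cliques of a sparse random graph.

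Our gadgets rely on two elementary lemmas, also proved in Appendix A.

**Lemma 12.** *For integers $k\ge2$ and $d\ge1$, there are $N=\lfloor e^{d/(8k)}\rfloor$ unit vectors $u_i\in\mathbb R^d$ with the following properties. First, $|\langle u_i,u_j\rangle|\le1/\sqrt k$ for $i\ne j$. Second, whenever $\|w\|\le1$, fewer than $k$ indices satisfy $\langle u_i,w\rangle\ge3/\sqrt k$.*

**Lemma 13.** *Suppose $\nabla F$ is $L$-Lipschitz on $\mathbb R^d$ and $\|\nabla F\|\ge\lambda$ on $\{F=0\}$. Then $\{F\ge0\}$ is $\alpha$-regular for every $\alpha<\lambda/L$.*

Far above the threshold, there is room for disjoint bumps.

**Proposition 14.** *There is a gadget of overlap 1 and size at least $(\sqrt t/40)^{d-1}$.*

*Proof.* Let $\rho=10\sqrt{\alpha\gamma}$. Choose $\beta\ge100\alpha$ so large that $4\gamma^2+D^2/4\le2\beta\gamma$. Let $Z$ be the flat disc $\{(y,\beta+2\gamma):y\in\mathbb R^{d-1},\ \|y\|\le D/2\}$. It contains at least $(D/(4\rho))^{d-1}=(\sqrt t/40)^{d-1}$ points $z_i$ at pairwise distance at least $2\rho$.

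If $\alpha<\gamma$, take $Q=\emptyset$ and the disjoint balls $P_i=B(z_i,\alpha)$.

Otherwise take $Q=B(0,\beta)$, which misses $Z^\gamma$, and $P_i=\{F_i\ge0\}$, where
$$F_i(x)=\frac{\beta^2-\|x\|^2}{2\beta}+3\gamma\left(1-\frac{\|x-z_i\|^2}{\rho^2}\right)_+^2.$$
The choice of $\beta$ gives $F_i(z_i)\ge0$. The sets $P_i\setminus Q$ lie in disjoint open balls of radius $\rho$. The gradient of the second term has norm at most $5\gamma/\rho\le1/2$ and is $(24\gamma/\rho^2)$-Lipschitz. So $\nabla F_i$ is $1/(4\alpha)$-Lipschitz. Every zero of $F_i$ has $\|x\|\ge\beta$, and hence $\|\nabla F_i(x)\|\ge1/2$. By Lemma 13, $P_i$ is $\alpha$-regular. ∎

The next gadget accounts for the dependence on $d$ that survives below the threshold.

**Proposition 15.** *Let $k=\lceil9+18\alpha/D\rceil$. There is a gadget with $Z=B(0,D/2)$, overlap $k$ and size $\lfloor e^{d/(8k)}\rfloor$.*

*Proof.* Put $r=D/2$, $Q=\emptyset$ and $P_i=B((\alpha+r)u_i,\alpha)$, with the $u_i$ from Lemma 12. Each $P_i$ touches $Z$. If $x\in P_i$, then $x\ne0$ and
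$$2(\alpha+r)\langle x,u_i\rangle\ge\|x\|^2+r(r+2\alpha)\ge2\|x\|\sqrt{r(r+\alpha)}.$$
So $\langle x/\|x\|,u_i\rangle\ge\sqrt{r/(r+\alpha)}\ge3/\sqrt k$. This holds for fewer than $k$ indices. ∎

The last gadget locates the threshold. Its base curves away from $Z$ almost as fast as regularity allows. Each deformation reverses that curvature along one direction.

**Proposition 16.** *For every $\eta>0$ there are $\kappa>0$ and an integer $k$ such that the following holds. If $t\ge2+\eta$ and $D\le\kappa\alpha$, there is a gadget of overlap $k$ and size $\lfloor e^{(d-1)/(8k)}\rfloor$.*

*Proof.* Choose $0<\kappa\le1/100$ with $2(1+\kappa)\le(2+\eta)(1-7\kappa)^2$, and let $k=\lceil4/\kappa^2\rceil$. Rescale so that $\alpha=1-7\kappa$, and define $R$ by $D^2=2(1+\kappa)R^2$. Then
$$R\le\kappa,\qquad\gamma\le\frac{D^2}{(2+\eta)\alpha}\le(1-7\kappa)R^2.$$

Let $p$ be a unit vector, and take the vectors $u_i$ of Lemma 12 in $p^\perp$. Let $\psi(s)$ equal $0$ for $s\le0$, $s^2$ for $0\le s\le R$, and $2Rs-R^2$ for $s\ge R$. Define
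$$g_i(x)=\langle x-p,u_i\rangle-\kappa R-\frac\kappa R\|x-p\|^2,\qquad F_i(x)=\frac{1-\|x\|^2}2+\psi(g_i(x)).$$
Let $Q=B(0,1)$ and $P_i=\{F_i\ge0\}$. Each $P_i$ is bounded and contains $Q$. Finally, put $q=(1-3\kappa)^2R^2$ and let $Z$ consist of the points
$$z_i=\sqrt{1+2q-R^2}\;p+Ru_i.$$
We check the requirements in turn.

*Diameter.* Since $|\langle u_i,u_j\rangle|\le\kappa/2$, we have $\|z_i-z_j\|^2\le(2+\kappa)R^2\le D^2$.

*$Q$ misses $Z^\gamma$.* We have $\|z_i\|^2=1+2q$. The distance from $z_i$ to $Q$ is therefore at least $q-q^2/2>(1-7\kappa)R^2\ge\gamma$.

*$P_i$ meets $Z$.* Since $0\le2q-R^2\le R^2$, we have $\|z_i-p\|^2\le2R^2$. Hence $g_i(z_i)\ge(1-3\kappa)R$, and $F_i(z_i)\ge-q+q=0$.

*Regularity.* Expanding the square gives
$$\|\nabla g_i\|^2=1-\frac{4\kappa}R(g_i+\kappa R),$$
which is at most 1 wherever $g_i\ge0$. The function $F_i$ is continuously differentiable. Off the two spheres $\{g_i=0\}$ and $\{g_i=R\}$, its Hessian is
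$$-I+\psi''(g_i)\nabla g_i\nabla g_i^{\top}-\frac{2\kappa}R\psi'(g_i)I.$$
As $0\le\psi''\le2$ and $0\le\psi'\le2R$, the eigenvalues lie in $[-1-4\kappa,1]$. So $\nabla F_i$ is $(1+4\kappa)$-Lipschitz. Every zero of $F_i$ has $\|x\|\ge1$, and hence $\|\nabla F_i(x)\|\ge1-2R\ge1-2\kappa$. Lemma 13 applies because $(1-2\kappa)/(1+4\kappa)\ge1-6\kappa>\alpha$.

*Overlap.* If $x\in P_i\setminus Q$, then $g_i(x)>0$, so
$$\langle x-p,u_i\rangle>\kappa R+\frac\kappa R\|x-p\|^2\ge2\kappa\|x-p\|.$$
Since $2\kappa\ge3/\sqrt k$, Lemma 12 allows fewer than $k$ such indices. ∎

### 4.4 Proof of the lower bounds in Theorem 1

By Lemma 8, it suffices to count $\gamma$-shattered sites. The term $v\log(D/\gamma)$ is given by (1). Since we may choose the best construction, we can prove each remaining term separately.

For (a), we need $\Omega_\eta(vd\log t)$ sites. If $t\ge6400$, Proposition 14 and Lemma 11 provide them.

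If $2+\eta\le t<6400$, we need $\Omega_\eta(vd)$ sites. By (1), we may assume that $d$ exceeds any given constant depending on $\eta$. Use Proposition 16 when $D\le\kappa\alpha$, and Proposition 15 otherwise. Either gadget has overlap $O_\eta(1)$ and $\log N=\Omega_\eta(d)$. Lemma 11 then applies for $v\ge C_\eta$.

For (b), note that $\alpha/D\ge D/(2\gamma)\ge5$. Under the stated conditions on $v$ and $d$, the gadget of Proposition 15 has $n=O(\log\frac\alpha D)$ and $\log N=\Omega(dD/\alpha)$. For large $C$, Lemma 11 applies and gives $\Omega(vdD/\alpha)$ sites. ∎

## 5 Tolerant RERM Is Optimal

### 5.1 The algorithm

The learner returns any
$$\hat h\in\arg\min_{h\in\mathcal H}\ell_{U^\gamma}(h,S).$$
This is one call to the tolerant RERM oracle of Bhattacharjee et al. The label queries below are used only in the analysis.

**Lemma 17.** *Let $\mathcal H$ have VC dimension at most $v$. Suppose that for each $(x,y)$, a deterministic procedure queries $h\in\mathcal H$ in at most nine rounds, at no more than $K$ points per round, and returns a bit $\tilde\ell(h,(x,y))$ with $\ell_U\le\tilde\ell\le\ell_{U^\gamma}$. Then RERM has tolerant sample complexity $O((v\log(2K)+\log\frac1\delta)/\epsilon^2)$.*

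*Proof.* Run the procedures for $m\ge v$ examples in parallel. Given the earlier answers, the next round queries a fixed set of at most $mK$ points. By Sauer's lemma there are at most $(emK/v)^{9v}$ transcripts in all. If the loss class of $\tilde\ell$ shatters the examples, then $2^{m/v}\le(eKm/v)^9$. Its VC dimension is therefore $O(v\log(2K))$.

Fix $h^*\in\mathcal H$ whose loss $\ell_{U^\gamma}(h^*,\mathcal D)$ is within $\epsilon/3$ of the infimum. Apply uniform convergence to $\tilde\ell$ and Hoeffding's inequality to $h^*$. With probability at least $1-\delta$,
$$\ell_U(\hat h,\mathcal D)\le\tilde\ell(\hat h,S)+\tfrac\epsilon3\le\ell_{U^\gamma}(\hat h,S)+\tfrac\epsilon3\le\ell_{U^\gamma}(h^*,S)+\tfrac\epsilon3\le\ell_{U^\gamma}(h^*,\mathcal D)+\tfrac{2\epsilon}3.\qquad∎$$

### 5.2 Linearizing a regular classifier

For a nonconstant classifier $h$, let $\Sigma$ be the boundary of its positive set, and let $\varphi(z)=h(z)\operatorname{dist}(z,\Sigma)$. Every segment with differently labelled endpoints meets $\Sigma$, so $\varphi$ is 1-Lipschitz.

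**Lemma 18.** *If $h$ is 1-regular, there are unit vectors $n_p$, for $p\in\Sigma$, such that:*

1. *$\|n_p-n_q\|\le\|p-q\|$;*
2. *if $|a|<1$ and $w\perp n_p$, then $|\varphi(p+an_p+w)-a|\le\frac{\|w\|^2}{2(1-|a|)}$;*
3. *if $p$ is a nearest point of $\Sigma$ to $z$, then $z=p+\varphi(z)n_p$.*

*Proof.* Each $p\in\Sigma$ is a limit of points of either label. Taking limits of their balls gives two open unit balls of opposite labels whose closures contain $p$. They are disjoint, so they are tangent at $p$. Write their centers as $p\pm n_p$, with labels $\pm1$.

Disjointness of oppositely labelled balls at $p$ and $q$ gives $\|p-q\pm(n_p+n_q)\|\ge2$. Averaging the squares gives
$$\|p-q\|^2\ge4-\|n_p+n_q\|^2=\|n_p-n_q\|^2.$$
For the second claim, $\varphi(p\pm n_p)=\pm1$, so
$$1-\sqrt{(1-a)^2+\|w\|^2}\le\varphi(p+an_p+w)\le\sqrt{(1+a)^2+\|w\|^2}-1.$$
Now use $\sqrt{s^2+\|w\|^2}\le s+\|w\|^2/(2s)$.

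For the third claim we may assume $z\ne p$. The open ball of radius $|\varphi(z)|$ about $z$ has constant label, so it is tangent at $p$ to the unit ball of the opposite label. ∎

To find a boundary point, we search in a small set of directions.

**Lemma 19.** *For $0<\theta\le1/2$, there is a set $E_\theta$ of at most $d\,3^{8\theta^2d+1}$ unit vectors such that every unit vector $w$ has $\langle u,w\rangle\ge\theta$ for some $u\in E_\theta$. Moreover, $|E_\theta|$ balls of radius $R\sqrt{1-\theta^2}$ cover $B(0,R)$.*

*Proof.* Split the coordinates into $\min\{d,\lfloor1/(4\theta^2)\rfloor\}$ blocks of size at most $8\theta^2d+1$. Let $E_\theta$ be the union of 1-nets of the unit spheres of the blocks. The projection of $w$ to some block has norm at least $2\theta$. Some net point has inner product at least $1/2$ with the direction of that projection, which proves the first claim.

For this $u$ and $0\le s\le R$,
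$$\|sw-R\theta u\|^2\le s^2-2sR\theta^2+R^2\theta^2\le R^2(1-\theta^2).$$
The last step follows by convexity from the cases $s=0$ and $s=R$. ∎

Once both labels have been seen, a boundary point and its normal are cheap to estimate. We prove this in Appendix B.

**Lemma 20.** *Let $h$ be 1-regular and $0<\zeta\le1/2$. There is a procedure Locate that takes a segment of length at most 1 with differently labelled endpoints, and makes two rounds of $\operatorname{poly}(d/\zeta)$ queries. It returns a point $\tilde p$ and a unit vector $\tilde n$ such that $\|\tilde p-p\|\le\zeta$ and $\|\tilde n-n_p\|\le\zeta$ for some $p\in\Sigma$ on the segment.*

We now combine these tools. The leading constant in the next lemma is what makes the threshold exact.

**Lemma 21.** *Let $h$ be $\alpha$-regular, $c\in\mathbb R^d$ and $0<R\le\alpha/200$. There is a procedure with at most nine rounds of $K$ queries, where $\log K=O\big(\frac{dR}\alpha+\log\frac{d\alpha}R\big)$, that does one of two things. It either reports correctly that $h$ is constant on $B(c,R)$, giving the label, or returns an affine function $L$ with*
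$$|\varphi(z)-L(z)|\le\frac{R^2}{2\alpha}\left(1+\frac{30R}\alpha\right)\quad\text{for all }z\in B(c,R).$$

*Proof.* Rescale so that $\alpha=1$. Set $\theta=2\sqrt R$ and $\zeta=R^3$. The procedure is as follows.

1. Query $c$ and all points of $c+\theta E_\theta$. If the labels agree, report "constant". Otherwise let $q_0$ be a queried point with $h(q_0)\ne h(c)$.
2. Run Locate on $[c,q_0]$ to get $(\tilde p_0,\tilde n_0)$.
3. For $j=1,2$, query $q_j=c-2R\,h(c)\,\tilde n_{j-1}$. If $h(q_j)=h(c)$, report "constant". Otherwise run Locate on $[c,q_j]$ to get $(\tilde p_j,\tilde n_j)$.
4. Return $L(z)=\langle z-\tilde p_2,\tilde n_2\rangle$.

Lemmas 19 and 20 give the bounds on rounds and queries. Let $p_j\in[c,q_j]$ be the boundary points given by Lemma 20. By symmetry, assume $h(c)=-1$.

*A report of "constant" is correct.* Suppose $B(c,R)$ contains a positive point. Then there is a positive ball $B(o,1)$ with $1<\|o-c\|\le1+R$. Some $u\in E_\theta$ has $\langle u,o-c\rangle\ge\theta$, and then
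$$\|c+\theta u-o\|^2\le(1+R)^2-\theta^2<1.$$
So step 1 finds a positive point.

Let $p$ be a nearest boundary point to $c$, so $\|p-c\|\le R$. By Lemma 18, $\varphi(c+2Rn_p)=\varphi(c)+2R\ge R$. The same lemma gives, for $j=1,2$,
$$\|\tilde n_{j-1}-n_p\|\le\zeta+\|p_{j-1}-p\|\le\zeta+2\sqrt R+R\le3\sqrt R.$$
Hence $\varphi(q_j)\ge R-6R^{3/2}>0$, and step 3 does not report "constant" either.

*A returned function is accurate.* Write $n=n_{p_2}$. Both $p_1$ and $p_2$ lie in $B(c,2R)$, so $\|\tilde n_1-n\|\le\zeta+4R\le5R$. The vector $p_2-c$ is parallel to $\tilde n_1$ and has length at most $2R$. Its component orthogonal to $n$ therefore has length at most $10R^2$.

For $z\in B(c,R)$, the vector $z-p_2$ thus has length at most $3R$, and its component orthogonal to $n$ has length at most $R(1+10R)$. Also $|L(z)-\langle z-p_2,n\rangle|\le\zeta+3R\zeta\le2R^3$. By Lemma 18 and $R\le1/200$,
$$|\varphi(z)-L(z)|\le\frac{R^2(1+10R)^2}{2(1-3R)}+2R^3\le\frac{R^2}2(1+30R).\qquad∎$$

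### 5.3 Proof of the upper bounds in Theorem 1

Suppose each $U_x$ is covered by at most $J$ balls of radius $R'\le\alpha/200$, where
$$\frac{R'^2}{2\alpha}\left(1+\frac{30R'}\alpha\right)<\frac\gamma2.\tag{2}$$
Run Lemma 21 in parallel on the balls that meet $U_x$. Set $\tilde\ell(h,(x,y))=1$ if one of these balls $B$ is reported constant with label $-y$, or returns an $L$ with $yL(z)<\gamma/2$ for some $z\in U_x\cap B$. Otherwise set it to 0.

If $\ell_U(h,(x,y))=1$, take $z\in U_x$ with $h(z)=-y$, and a ball of the cover containing $z$. Either that ball is reported constant with label $-y$, or $yL(z)<y\varphi(z)+\gamma/2\le\gamma/2$. So $\tilde\ell=1$.

If $\ell_{U^\gamma}(h,(x,y))=0$, then every constant ball that meets $U_x$ has label $y$. Every returned $L$ has $yL(z)>y\varphi(z)-\gamma/2\ge\gamma/2$ on $U_x\cap B$. So $\tilde\ell=0$.

Lemma 17 therefore applies, with
$$\log(2K)=O\left(\log J+\frac{dR'}\alpha+\log\frac{d\alpha}{R'}\right).\tag{3}$$
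It remains to choose the cover.

*Case $t>2$.* Let $R'=\min\{\alpha/200,\sqrt{\alpha\gamma}/2\}$, which satisfies (2). Since $D/\alpha=t\gamma/D\le t/10$, we have $D/R'\le22t$. So we may take $J\le(1+44t)^d$. Since $\alpha<D^2/\gamma$, we also have $\alpha/R'=O(D/\gamma)$. Thus (3) is $O(d\log t+\log\frac D\gamma)$, which proves (a).

*Case $t\le2$.* First replace $\alpha$ by $\min\{\alpha,dD^2/\gamma\}$. The class stays $\alpha$-regular, $t$ stays at most 2, and $dD/\alpha$ grows by at most 1. Put $R=D/\sqrt2$, so that $R^2\le\alpha\gamma$.

If $R>\alpha/200$, use the same $R'$ as in the previous case. Now $D$, $\alpha$ and $R'$ agree up to constant factors, so (3) is $O(d)=O(dD/\alpha)$.

If $R\le\alpha/200$, Jung's theorem places $U_x$ in a ball of radius $R$. Apply Lemma 19 with $\theta^2=30R/\alpha$. This gives a cover with
$$R'=R\sqrt{1-30R/\alpha},\qquad\log J=O(dD/\alpha+\log d).$$
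Condition (2) holds because its left side is at most
$$\frac\gamma2\left(1-\frac{30R}\alpha\right)\left(1+\frac{30R}\alpha\right)<\frac\gamma2.$$
Since $\alpha/R'=O(dD/\gamma)$, the bound (3) is $O(\frac{dD}\alpha+\log\frac{dD}\gamma)$. This is the first upper bound in (b).

Finally, for the original $\alpha$, the condition $t\le2$ gives $\frac{dD}\gamma\le2\cdot\frac{dD}\alpha\left(\frac\alpha D\right)^2$. When $d\ge C\frac\alpha D\log^2\frac\alpha D$, it follows that $\log\frac{dD}\gamma=O(dD/\alpha)$. This gives the last claim of (b). ∎

## A Details for the Lower Bounds

**Proof of Lemma 11 for $\mu\ge2$.** Let $b=\lfloor\frac12\log_2N\rfloor\ge12n^2$ and $M=2^b$. We construct a class of VC dimension less than $13n$ that $\gamma$-shatters at least $nb/4$ sites. A product of $\lfloor v/(13n)\rfloor$ copies then proves the lemma.

Index $M^2$ of the gadget's sets as $P_{a,s}$, with $a\in\{0,1\}^b$ and $s\in[M]$. Form a random $n$-partite graph in which each part is a copy of $\{0,1\}^b\times[M]$. Include each edge between different parts independently with probability $p=M^{-2/n}$.

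Take $nb$ sites, indexed by $(j,l)\in[n]\times[b]$. Each clique $K=\{(a_j,s_j)\}_{j\le n}$ with one vertex in every part defines a hypothesis $h_K$. At site $(j,l)$ it places $P_{a_j,s_j}$ if bit $l$ of $a_j$ is 1, and $Q$ otherwise. Call $(a_1,\dots,a_n)\in\{0,1\}^{nb}$ the *signature* of $K$. It is the loss vector of $h_K$ on the negatively labelled sites, for both $U$ and $U^\gamma$.

*Many signatures occur.* Let $X$ count the cliques with a given signature. Two independent uniform tuples with that signature agree in $A\sim\mathrm{Bin}(n,1/M)$ parts. Therefore
$$\frac{\mathbb E X^2}{(\mathbb EX)^2}=\mathbb E\,p^{-\binom A2}\le\mathbb E\,M^A=\left(2-\frac1M\right)^n\le2^n.$$
By Cauchy–Schwarz, $\Pr[X>0]\ge2^{-n}$. The fraction of signatures that occur lies in $[0,1]$ and has mean at least $2^{-n}$. So with probability at least $2^{-n-1}$, at least $2^{nb-n-1}$ signatures occur.

*Small subgraphs are sparse.* Put $k_0=13n\mu$, so that $k_0\le2^{5n}\le p^{-1/2}$. The probability that some set of $k\le k_0$ vertices spans at least $4nk$ edges is at most
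$$\sum_{k=1}^{k_0}(nM^2)^k\binom{\binom k2}{4nk}p^{4nk}\le\sum_{k=1}^{k_0}(nM^2)^k(kp)^{4nk}\le\sum_{k\ge1}\left(\frac n{M^2}\right)^k<2^{-n-1}.$$
We can therefore fix a graph with at least $2^{nb-n-1}$ signatures and no such set.

*Shattering.* Since $b\ge12$,
$$2^{nb-n-1}\ge2^{5nb/6}>2^{0.82nb}\ge\sum_{i\le nb/4}\binom{nb}i.$$
By Sauer's lemma, the signatures shatter at least $nb/4$ coordinates. The corresponding sites are $\gamma$-shattered.

*VC dimension.* Let $h_0$ place $Q$ at every site. For each $x\in\mathbb R^d$, there is a set $Y_x$ of at most $\mu$ vertices such that $h_K(x)\ne h_0(x)$ exactly when $K$ meets $Y_x$. The labels of any $13n$ points are therefore determined by the clique $K\cap Y$, for a fixed set $Y$ of at most $k_0$ vertices.

Every nonempty subset of $Y$ contains a vertex with fewer than $8n$ neighbors in that subset. So $Y$ can be ordered with each vertex having fewer than $8n$ later neighbors. Counting cliques by their first vertex, the number of cliques in $Y$ is at most
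$$1+k_02^{8n-1}\le13n\,2^{9n}<2^{13n}.$$
Hence no $13n$ points are shattered. ∎

**Proof of Lemma 12.** The case $N=1$ is trivial, so assume $N\ge2$. Draw the $u_i$ independently and uniformly from $\{\pm d^{-1/2}\}^d$. By Hoeffding's inequality, the first property fails with probability at most $N^2e^{-d/(2k)}\le N^{-2}\le1/4$.

Let $\xi$ be a sum of $k$ independent random signs divided by $\sqrt k$, and let $G$ be an independent standard Gaussian. Then
$$\mathbb Ee^{\xi^2/4}=\mathbb Ee^{G\xi/\sqrt2}\le\mathbb Ee^{G^2/4}=\sqrt2.$$
For each set $I$ of $k$ indices, Markov's inequality gives
$$\Pr\Big[\big\|\textstyle\sum_{i\in I}u_i\big\|^2>8k\Big]\le(\sqrt2\,e^{-2})^d.$$
There are at most $N^k\le e^{d/8}$ such sets, so this happens for some $I$ with probability less than $1/4$. Fix vectors that avoid both failures. If $k$ of them had $\langle u_i,w\rangle\ge3/\sqrt k$, their sum would have squared norm at least $9k$, a contradiction. ∎

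**Proof of Lemma 13.** Let $F(p)=0$ and $n=\nabla F(p)/\|\nabla F(p)\|$. We have
$$|F(z)-\langle\nabla F(p),z-p\rangle|\le\tfrac L2\|z-p\|^2.$$
So $\pm F>0$ on the open ball of radius $\lambda/L$ centered at $p\pm(\lambda/L)n$.

If $x$ is farther than $\alpha$ from the zero set, use the ball $B(x,\alpha)$. Otherwise $x=p+an$ for a nearest zero $p$, with $|a|\le\alpha$. If $a=0$, use $B(p+\alpha n,\alpha)$. If $a\ne0$, then $x$ lies in one of the two open balls above, and each of them is a union of closed $\alpha$-balls. ∎

## B Proof of Lemma 20

Let $\sigma=\zeta/(6d)$, so that $d\sigma\le1/12$. In the first round, query points along the segment at spacing at most $\sigma^2$, including its endpoints. Two consecutive labels differ. This gives a point $\tilde p$ within $\sigma^2$ of some $p\in\Sigma$ on the segment. Write $n=n_p$.

Let $W$ be the union of $\sigma$-nets of the unit circles in all $\binom d2$ coordinate planes, so $|W|=O(d^2/\sigma)$. In the second round, query $y_w=h(\tilde p+\sigma w)$ for each $w\in W$. Since $\varphi$ is 1-Lipschitz, Lemma 18 gives
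$$|\varphi(\tilde p+\sigma w)-\sigma\langle w,n\rangle|\le2\sigma^2.$$
Hence $y_w\langle w,n\rangle\ge-2\sigma$ for all $w\in W$. Return a unit vector $\tilde n$ that satisfies these same inequalities, chosen by any fixed rule.

No unit vector $w$ in a coordinate plane can satisfy both
$$\langle w,n\rangle>3\sigma\quad\text{and}\quad\langle w,\tilde n\rangle<-3\sigma,\tag{4}$$
since its nearest net point would need both labels.

Let $a$ and $a'$ be the projections of $n$ and $\tilde n$ to a coordinate plane. The segment $[a,-a']$ comes within $3\sigma$ of the origin, because otherwise the direction of its nearest point would satisfy (4). So $\|\lambda a-(1-\lambda)a'\|\le3\sigma$ for some $\lambda\in[0,1]$. Take the determinant with $a'$ if $\lambda\ge1/2$, and with $a$ otherwise. This gives $|\det(a,a')|\le6\sigma$. By Lagrange's identity,
$$1-\langle n,\tilde n\rangle^2=\sum_{i<j}(n_i\tilde n_j-n_j\tilde n_i)^2\le18d^2\sigma^2\le\frac18.$$

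Since (4) also fails for the signed coordinate vectors, $n_i\tilde n_i\ge-3\sigma$ for each $i$. Thus $\langle n,\tilde n\rangle\ge-1/4$, and the last display forces $\langle n,\tilde n\rangle>0$. Finally,
$$\|n-\tilde n\|^2=2\big(1-\langle n,\tilde n\rangle\big)\le2\big(1-\langle n,\tilde n\rangle^2\big)\le36d^2\sigma^2=\zeta^2.\qquad∎$$
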